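# Benford's law and a cube-root transition for the mixture thinning integer-valued threshold autoregressive process with a large threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order threshold count autoregression that uses a thinning operator with mean $\phi_2>1$ up to a threshold $r$ and one with mean $\phi_1<1$ above it, such as negative binomial and binomial thinning. The counting and innovation laws are fixed, have all moments and charge 0 and 1, and $r\to\infty$. The process is governed by the arithmetic of $\theta=\log\phi_2/\log(\phi_2/\phi_1)$. In total variation, the stationary distribution approaches a log-uniform (Benford) law if $\theta$ is irrational, and an explicit piecewise uniform law if $\theta$ is rational. For irrational $\theta$ with irrationality exponent $\mu$, the worst-case exponent of convergence is exactly $1/(1+\mu)$. For such $\theta$ we also find the limiting forecast distributions and autocorrelations. For almost every $\theta$, the distance to Benford's law is $r^{-1/3+o(1)}$, and a natural threshold estimator has an asymptotically geometric error for sample sizes between $r^{1/3+\epsilon}$ and $r^2$. The exponent $1/3$ in this range cannot be lowered.

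## 1 Introduction

A main reason for introducing threshold autoregressions was that a piecewise linear mean can sustain cycles (Tong and Lim, 1980). Several versions now exist for counts. Monteiro et al. (2012) used the binomial thinning operator "$\circ$" of Steutel and van Harn (1979). Yang et al. (2018) used the negative binomial thinning operator "$\ast$" of Ristić et al. (2009). Wang et al. (2014) gave a threshold Poisson autoregression whose lower regime may be explosive. Sheng et al. (2023) let the operator itself change at the threshold. One form of their BiNB-MTTINAR(1) process is

$$X_t=\begin{cases}\phi_2\ast X_{t-1}+Z_{2,t},&X_{t-1}\le r,\\ \phi_1\circ X_{t-1}+Z_{1,t},&X_{t-1}>r.\end{cases}\tag{1.1}$$

They take both coefficients in $(0,1)$ and develop estimators and tests. Their formulas for the moments and autocorrelations involve regime probabilities and conditional moments that are left undetermined.

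Their motivation for (1.1) is an infection that spreads unnoticed while cases are few, and is suppressed once cases pass some level. In that setting it is natural for the level to be large and for the infection to grow below it, that is, $\phi_2>1$. Negative binomial thinning permits this, whereas binomial thinning does not. Three questions then arise. What is the distribution of the counts, and does it depend on the choice of operators? How far ahead can the counts be predicted? How long a series is needed to locate the threshold?

Our starting point is that $\log X_t$ moves by about $\log\phi_2$ or $\log\phi_1$ at each step, and these two numbers agree modulo $\log(\phi_2/\phi_1)$. The process is therefore a rotation of a circle, perturbed by a small noise whose variance jumps at the threshold.

The closest earlier work concerns branching processes with a large threshold. Klebaner (1993) and Klebaner and Nerman (1994) obtain deterministic limits, with Gaussian autoregressive fluctuations near stable fixed points and cycles. Högnäs (1997) and Faure and Schreiber (2014) relate limits of quasi-stationary laws to attractors and invariant measures of the mean map. A rotation has no attracting cycle. Invariance suggests the uniform weak limit for an irrational rotation, but it gives neither total variation convergence nor a rate. For a rational rotation it leaves infinitely many candidates.

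The link between two-level feedback and rotations is known in sigma-delta modulation (Gray, 1987). The link between rotations and Benford's law is classical (Diaconis, 1977; see also Lagarias and Soundararajan, 2006). Diophantine rates are known for random walks on the circle (Su, 1998). There the uniform law is exactly stationary and the rate is in time. Here the issue is the stationary law itself, which the jump in the variance pushes away from uniformity.

We answer the three questions for general thinning operators. The limiting stationary law depends on the operators only through their means, and it changes form when $\theta$ is rational. For irrational $\theta$ we determine the exact exponent of convergence, and we show that the prediction horizon has order $r$, with a constant that depends on the thinning variances. For almost every $\theta$ we show that the Poisson-type behavior behind the usual threshold asymptotics (Chan, 1993) sets in at sample size $r^{1/3+o(1)}$. To our knowledge these results are new.

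Section 2 defines the model and gives its basic properties. Section 3 treats the stationary distribution, and Section 4 treats prediction and the threshold estimator. Section 5 contains two examples, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 The MTTINAR(1) model with a growing lower regime

**Definition 2.1.** Let $r\ge1$ be an integer. The mixture thinning threshold process, MTTINAR(1), is the Markov chain

$$X_t=\sum_{j=1}^{X_{t-1}}\xi_{s,t,j}+Z_{s,t},\qquad s=\begin{cases}2,&X_{t-1}\le r,\\1,&X_{t-1}>r,\end{cases}\tag{2.1}$$

where

(i) the variables $\xi_{s,t,j}$ and $Z_{s,t}$ are independent copies of $\mathbb N_0$-valued variables $\xi_s$ and $Z_s$, whose laws do not depend on $r$;

(ii) $\mathrm E\xi_s=\phi_s$, $\mathrm{Var}\,\xi_s=\sigma_s^2$ and $\mathrm EZ_s=\lambda_s$, with $0<\phi_1<1<\phi_2$;

(iii) each of these four laws has moments of all orders and gives positive mass to both 0 and 1.

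These conditions are assumed throughout.

**Remark 2.1.** Model (1.1), with Poisson and geometric innovations, is the case $\sigma_1^2=\phi_1(1-\phi_1)$, $\sigma_2^2=\phi_2(1+\phi_2)$. The range $\phi_2>1$ lies outside the one considered by Sheng et al. (2023). If both means are below one, the stationary mean is bounded in $r$, so a large threshold is rarely exceeded.

**Proposition 2.1.** *The chain is irreducible, aperiodic and positive recurrent. Its stationary distribution $\pi_r$ satisfies $\sum_xx^k\pi_r(x)\le C_kr^k$ for every $k\ge1$.*

We write

$$a=\log\phi_2,\quad b=-\log\phi_1,\quad L=a+b,\quad\theta=a/L,\quad\omega_k=2\pi k/L.$$

Thus $\theta=p/q$ exactly when $\phi_1^p\phi_2^{q-p}=1$. On the scale $y=\log(x/r)$, the limiting mean map is

$$Ty=y+a\quad(y\le0),\qquad Ty=y-b\quad(y>0).$$

We identify the interval $J=(-b,a]$ with the circle $\mathbb T=\mathbb R/L\mathbb Z$. On $J$, the map $T$ is the rotation by $a$. The next proposition shows that this rotation survives delays, hysteresis and any other rule for choosing between the two regimes.

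**Proposition 2.2.** *Let $\{X_t\}$ be strictly stationary and follow (2.1), except that the regime at time $t$ is any choice measurable with respect to the past. Put $\eta=\mathrm E(1+X_0)^{-1}$ and $e_k(x)=(1+x)^{\mathrm i\omega_k}$. Then, for $k,h\ge1$,*

$$|\sin\pi k\theta|\,|\mathrm Ee_k(X_0)|\le Ck^2\eta,\qquad\big|\mathrm E\,e_1(X_h)\overline{e_1(X_0)}-e^{2\pi\mathrm ih\theta}\big|\le Ch\eta,$$

*where $C$ depends only on the four laws.*

Hence, if $\theta$ is irrational and $\eta\to0$, then $\log(1+X_t)$ becomes uniform modulo $L$ in the weak sense, whatever the rule. The rest of the paper concerns the threshold rule (2.1).

## 3 Stationary Distribution of the MTTINAR(1) model

For a law $\nu$ on $J$, let $[\nu]_r$ be the law of $\lceil re^Y\rceil$ with $Y\sim\nu$. When $\nu$ is uniform we write $\beta_r$ for $[\nu]_r$. This is Benford's law in base $\phi_2/\phi_1$, with mass about $1/(Lx)$ at each $x$ between $\phi_1r$ and $\phi_2r$. We use the total variation norm $\|\nu-\nu'\|=\sup_{|f|\le1}|\nu(f)-\nu'(f)|$, and $\mathcal L(\cdot)$ denotes a law.

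### 3.1 Limit Distribution

**Theorem 3.1.** *Let $r\to\infty$.*

*(i) If $\theta$ is irrational, then $\|\pi_r-\beta_r\|\to0$.*

*(ii) If $\theta=p/q$ in lowest terms, then $\|\pi_r-\mathcal L(\lceil rV_q\rceil)\|\to0$. Here the law of $V_q$ is the equally weighted mixture of the uniform laws on the intervals*

$$\big(\phi_1e^{(j-1)L/q},\ \phi_1e^{jL/q}\big],\qquad j=1,\dots,q.$$

Neither limit involves the thinning variances or the innovations. In both cases $\mathrm P(X_t>r)\to\theta$. By Proposition 2.1 all moments of $X_t/r$ converge. In particular,

$$\frac{\mathrm EX_t}{r}\to\frac{\phi_2-\phi_1}{L}\ \text{ in case (i)},\qquad\frac{\mathrm EX_t}{r}\to\frac{\phi_2-\phi_1}{2q}\coth\frac L{2q}\ \text{ in case (ii)}.\tag{3.1}$$

### 3.2 Rate of Convergence

Let $\theta$ be irrational. A *denominator* of $\theta$ is the denominator of one of its continued fraction convergents. The irrationality exponent $\mu=\mu(\theta)\in[2,\infty]$ is the supremum of those $\mu'$ for which $|\theta-p/q|<q^{-\mu'}$ has infinitely many solutions. It equals 2 for almost every $\theta$.

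**Theorem 3.2.** *Let $\theta$ be irrational and put $d_r=\|\pi_r-\beta_r\|$. There are $c,C>0$ such that (i) and (ii) hold for all large $r$.*

*(i) For every denominator $N\le r$,*

$$d_r\le C\Big(\frac1N+\sqrt{\frac Nr}\Big)\log^2r.$$

*(ii) For all integers $p,q$ with $1\le q\le cr^{1/3}$ and $|q\theta-p|\le c$,*

$$d_r\ge\frac{c}{q+r|\theta-p/q|}.$$

*(iii) Consequently, with $1/\infty=0$,*

$$\limsup_{r\to\infty}\frac{\log d_r}{\log r}=-\frac1{1+\mu}.$$

*If $\mu=2$, then $d_r=r^{-1/3+o(1)}$.*

**Remark 3.1.** The exponent $1/3$ comes from a balance. For typical $\theta$, the first $N$ points of a rotation orbit are about $1/N$ apart, while the noise accumulated over $N$ steps is about $\sqrt{N/r}$. The two agree at $N=r^{1/3}$.

**Remark 3.2.** Suppose that $\phi_1,\phi_2$ are algebraic and $\theta$ is irrational. Baker (1975, Theorem 3.1) gives $|(q-p)\log\phi_2+p\log\phi_1|\ge q^{-C}$ for $0\le p\le q$, $q\ge2$. So $\mu<\infty$, and the convergence is polynomial. If $\mu=\infty$, no polynomial bound holds.

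## 4 Prediction and Inference for the MTTINAR(1) model

### 4.1 Conditional Distribution and Autocorrelation

With $s=2$ for $y\le0$ and $s=1$ for $y>0$, define

$$v(y)=\frac{\sigma_s^2}{\phi_s^2}e^{-y},\qquad m(y)=\frac{\lambda_s}{\phi_s}e^{-y}-\frac{v(y)}2.$$

A bar denotes the average over $J$, so that

$$\bar v=\frac1L\Big(\frac{\sigma_2^2(1-\phi_1)}{\phi_1\phi_2^2}+\frac{\sigma_1^2(\phi_2-1)}{\phi_1^2\phi_2}\Big),\qquad\bar m=\frac{\lambda_2(1-\phi_1)+\lambda_1(\phi_2-1)}{L\phi_1\phi_2}-\frac{\bar v}2.$$

Let $P^h$ be the $h$-step transition matrix. Let $\mathcal W(w,u)$ be the normal law with mean $w$ and variance $u$, reduced modulo $L$.

**Theorem 4.1.** *Let $\theta$ be irrational, let $r\to\infty$, and put $a_r=a+\bar m/r$.*

*(i) For each $\delta>0$, uniformly in $h\ge\delta r$ and in integers $x\in[\phi_1r,\phi_2r]$,*

$$\big\|P^h(x,\cdot)-[\mathcal W(\log(x/r)+ha_r,\ h\bar v/r)]_r\big\|\to0.$$

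*(ii) For each $\tau>0$, uniformly in the same $x$,*

$$\|P^{\lfloor\tau r\rfloor}(x,\cdot)-\pi_r\|\to\int_0^1\Big|2\sum_{k\ge1}e^{-\omega_k^2\bar v\tau/2}\cos2\pi ku\Big|\,du.$$

*(iii) For the stationary process, uniformly in $h\ge0$,*

$$\mathrm{Corr}(X_0,X_h)=\frac{\sum_{k\ge1}(1+\omega_k^2)^{-1}e^{-\omega_k^2\bar vh/(2r)}\cos(\omega_ka_rh)}{\sum_{k\ge1}(1+\omega_k^2)^{-1}}+o(1).$$

The process therefore forgets its starting point gradually, over a time of exact order $r$. A linear INAR(1) process with a fixed coefficient below one forgets a starting value of order $r$ in $O(\log r)$ steps.

### 4.2 Inference for the Threshold $r$

With high probability the series rises exactly when it is in the lower regime. Given a stationary sample $X_0,\dots,X_n$, we therefore set

$$\hat r=\max\{X_{t-1}:\ X_t>X_{t-1},\ 1\le t\le n\},\qquad\max\emptyset=0.$$

**Theorem 4.2.** *Let $r\to\infty$ and $n=n(r)\le r^2$. Then $\mathrm P(\hat r\le r)\to1$, and the following hold.*

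*(i) If $\theta$ is irrational with $\mu=2$, and $n\ge r^{1/3+\epsilon}$ for some $\epsilon>0$, then*

$$\sup_{k\in\mathbb N}\big|\mathrm P(r-\hat r\ge k)-e^{-nk/(rL)}\big|\to0.$$

*In particular, $\mathrm P(\hat r=r)=1-e^{-n/(rL)}+o(1)$.*

*(ii) If $\theta$ is irrational, $n\to\infty$ through denominators of $\theta$, and $n=o(r^{1/3})$, then*

$$\mathrm P(r-\hat r>4Lr/n)\to0.$$

The formula in (i) would give the limit $e^{-4}$ in (ii), so the exponent $1/3$ cannot be lowered. The error in (i) reflects a lack of information in the data. Outside an event of vanishing probability, $r-\hat r\ge k$ means that no transition starts in $\{r-k+1,\dots,r\}$. The conditional likelihood is then the same at the thresholds $r$ and $r-k$.

## 5 Examples

For the binomial and negative binomial pair in (1.1), the formula for $\bar v$ reduces to $\bar v=2(1-\phi_1)/(L\phi_1)$.

First take $\phi_1=1/2$ and $\phi_2=5$. Then $L=\log10$, and $\theta=\log_{10}5$ is irrational. The stationary probability that the leading decimal digit of $X_t$ is $j$ tends to $\log_{10}(1+1/j)$. The slowest term in Theorem 4.1(iii) decays by a factor $e$ in $2r/(\omega_1^2\bar v)\approx0.31r$ steps. With negative binomial thinning in both regimes, the limit law is unchanged and this time falls to about $0.17r$.

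Next take $\phi_1=1/2$ and $\phi_2=2$, so that $\theta=1/2$. The limit of $X_t/r$ is uniform on $(1/2,1]$ with probability $1/2$ and uniform on $(1,2]$ otherwise. Its mean is $9/8$. If $\phi_2$ tends to 2 through values with irrational $\theta$, the limiting mean in (3.1) tends instead to $1.5/\log4\approx1.082$.

## 6 Conclusions

With a growing lower regime and a large threshold, the MTTINAR(1) process behaves as a noisy rotation. The two thinning means determine its limiting stationary law. For irrational $\theta$ they also determine the exponent of convergence, while the thinning variances set the constant in the prediction horizon.

The bounds of Theorem 3.2 give the exact exponent, but they do not match at every $r$. We have not treated prediction or the limit law of $\hat r$ for rational $\theta$. With three or more regimes the mean map becomes an interval translation map, which our arguments do not cover.

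## Appendix

Constants $c,C>0$ depend only on the four laws and on displayed subscripts. From Lemma A.1 on, $r$ is large. A quantity is *negligible* if it is $O(r^{-K})$ for every $K$. The Marcinkiewicz–Zygmund inequality gives, for $k\ge2$,

$$\mathrm E\big(|X_t-\phi_sx|^k\mid X_{t-1}=x\big)\le C_k(1+x)^{k/2}.\tag{A.1}$$

**Proof of Proposition 2.1.** By Definition 2.1(iii), the steps $x\to0$ and $x\to x+1$ have positive probability. So the chain is irreducible and aperiodic. By (A.1) and Minkowski's inequality,

$$\mathrm E(X_t^k\mid X_{t-1}=x)\le(1-c_k)x^k+C_kr^k.$$

Foster's criterion gives positive recurrence, and iterating the inequality gives the moment bound. $\square$

**Proof of Proposition 2.2.** For all $w>0$,

$$|w^{\mathrm i\omega_k}-1-\mathrm i\omega_k(w-1)|\le Ck^2(w-1)^2.$$

This is Taylor's formula for $w\ge1/2$ and is immediate otherwise. Take $w=(1+X_t)/(\phi_s(1+X_{t-1}))$. The first two conditional moments of $w-1$ are $O(1/(1+X_{t-1}))$. Since $\phi_s^{\mathrm i\omega_k}=e^{2\pi\mathrm ik\theta}$ in both regimes,

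$$\big|\mathrm E(e_k(X_t)\mid\text{past})-e^{2\pi\mathrm ik\theta}e_k(X_{t-1})\big|\le\frac{Ck^2}{1+X_{t-1}}.$$

Taking expectations gives the first bound. Multiplying by $\overline{e_1(X_0)}$ and telescoping over $h$ steps gives the second. $\square$

### Auxiliary lemmas

Put $\kappa=\min(a,b)/2$, $J^+=[-b-\kappa,a+\kappa]$ and $S_r=\{x\in\mathbb N:\log(x/r)\in J^+\}$. Note that $T(J^+)\subset J$. Call a step from $x\ge1$ to $x'$ *regular* if $|\log(x'/(\phi_sx))|\le\kappa$. By (A.1), a step is irregular with probability at most $C_Kx^{-K}$.

**Lemma A.1.** $\pi_r(S_r^c)\le Cr^{-2}$.

*Proof.* Regular steps do not leave $S_r$. Below $S_r$ they raise $\log x$ by at least $a/2$, above $S_r$ they lower it by at least $b/2$, and they cannot jump over $S_r$.

Take $n=\lceil C\log r\rceil$ with $C$ large, and fix a large $x_0$. From any $x\in[x_0,r^3]$, the first $n$ steps are all regular with probability at least $1-C/x_0-Cn/r\ge1/2$. From $x<x_0$, the chain reaches $x_0$ by unit steps with probability bounded below. Hence $P^n(x,S_r)\ge c$ for all $x\le r^3$. By stationarity,

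$$\pi_r(S_r^c)\le(1-c)\pi_r(S_r^c)+\pi_r(x>r^3)+Cnr^{-3}.$$

Proposition 2.1 bounds the middle term by $Cr^{-2}$. $\square$

From now on $X_t$ denotes the *truncated chain* on $S_r$, in which an irregular step is replaced by a step to $\lceil\phi_sx\rceil$. Outside a negligible event it agrees with the original chain for $r^2$ steps. A *stationary start* means the initial law $\pi_r(\cdot\mid S_r)$. With this start, the law of the first $r^2$ steps is within $O(r^{-2})$ of that of the stationary original chain.

Let $\mathrm E_t$ and $\mathrm P_t$ denote conditioning on the past up to time $t$. Put

$$y_t=\log(X_t/r),\qquad\Delta_{t+1}=y_{t+1}-Ty_t,\qquad\psi_t=y_0+\Delta_1+\dots+\Delta_t.$$

Then $y_t\equiv\psi_t+ta\pmod L$. Given the past, let $\Gamma_{t+1}$ be normal with mean $m(y_t)/r$ and variance $v(y_t)/r$. Write $\varphi_t$ for its density, and set $\psi^*_{t+1}=\psi_t+\Gamma_{t+1}$. On $J^+$, the functions $m$ and $v$ are bounded and are Lipschitz on each side of 0, and $0<v_-\le v\le v_+$.

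**Lemma A.2.** *The following hold uniformly in $X_t=x\in S_r$.*

*(i) $\mathrm E_t\Delta_{t+1}=m(y_t)/r+O(r^{-3/2})$. For $N\le r$ and $k\ge2$,*

$$\mathrm E_t\max_{j\le N}|\psi_{t+j}-\psi_t|^k\le C_k(N/r)^{k/2}.$$

*(ii) For $x'\in S_r$,*

$$\mathrm P_t(X_{t+1}=x')=\frac1{x'}\varphi_t\Big(\log\frac{x'}{\phi_sx}\Big)+O(1/r).$$

*The conditional laws of $X_{t+1}$ and $\lceil\phi_sxe^{\Gamma_{t+1}}\rceil$ are within $Cr^{-2/5}$.*

*(iii) For $F\in C^2(\mathbb T)$,*

$$|\mathrm E_tF(\psi_{t+1})-\mathrm E_tF(\psi^*_{t+1})|\le Cr^{-4/3}\|F''\|_\infty.$$

*Proof.* (i) Write the outcome of the untruncated step as $\phi_sx(1+w)$. On irregular steps $|w|\ge c$. So in all cases $|\Delta_{t+1}|\le C|w|$ and $\Delta_{t+1}=w-w^2/2+O(|w|^3)$. Moreover,

$$\mathrm E_tw=\frac{\lambda_s}{\phi_sx},\qquad\mathrm E_tw^2=\frac{\sigma_s^2}{\phi_s^2x}+O(x^{-2}),\qquad\mathrm E_t|w|^k\le C_kx^{-k/2}.$$

This gives the mean. Burkholder's inequality gives the maximal bound.

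(ii) We use the local limit theorem with remainder (Petrov, 1975, Chapter VII). For a sum of $x$ independent copies of an integer variable with span one, mean $\phi_s$, variance $\sigma_s^2$ and finite third moment, the mass at $x'$ is

$$\frac{e^{-z^2/2}}{\sigma_s\sqrt{2\pi x}}+O(1/x),\qquad z=\frac{x'-\phi_sx}{\sigma_s\sqrt x},$$

uniformly in $x'$. The main term is $C/x$-Lipschitz in $x'$. So the formula remains true after adding $Z_s$, and also after truncation.

For $|z|\le2r^{1/10}$, the standardized value of $\log(x'/(\phi_sx))$ under $\varphi_t$ is $z+O((1+z^2)r^{-1/2})$, and $x'=\phi_sx(1+O(|z|r^{-1/2}))$. Hence the density of $\phi_sxe^{\Gamma_{t+1}}$ obeys the same formula in that range. For $|z|>r^{1/10}$ and $x'\in S_r$, both this density and the main term are negligible. This proves the first claim.

For the second claim, sum over the $O(r^{3/5})$ integers with $|z|\le r^{1/10}$. Both laws give negligible mass to the other integers.

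(iii) Couple the two variables in (ii) so that they agree outside an event $B$ of probability at most $Cr^{-2/5}$. Dropping time indices, we have $|\Delta-\Gamma|\le C/r$ off $B$. The function $R(w)=F(\psi_t+w)-F'(\psi_t)w$ satisfies

$$|R(\Delta)-R(\Gamma)|\le\|F''\|_\infty|\Delta-\Gamma|\,(|\Delta|+|\Gamma|).$$

The expectation of $|\Delta-\Gamma|(|\Delta|+|\Gamma|)$ is $O(r^{-3/2})$ off $B$. On $B$, Hölder's inequality bounds it by $Cr^{-1}\mathrm P_t(B)^{5/6}\le Cr^{-4/3}$. The linear term contributes $O(r^{-3/2}\|F'\|_\infty)$ by (i), and $\|F'\|_\infty\le C\|F''\|_\infty$ by periodicity. $\square$

Let $G_{w,u}F(y)$ be the mean of $F$ under $\mathcal W(y+w,u)$. For $F\in C^2(\mathbb T)$ and measurable $f$ on $\mathbb T$ with $|f|\le1$,

$$\|(G_{w,u}f)''\|_\infty\le Cu^{-1}e^{-cu},\qquad\|G_{w,u}F-G_{w',u'}F\|_\infty\le C(|w-w'|+|u-u'|)\|F''\|_\infty.\tag{A.2}$$

The first bound follows by differentiating the Gaussian kernel when $u\le1$, and its Fourier series when $u>1$. The second follows from the heat equation. Together they give

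$$\|G_{w,u}f-G_{w',u'}f\|_\infty\le C\,\frac{|w-w'|+|u-u'|}{\min(u,u')}.\tag{A.3}$$

Put $D(y,z)=|m(y)-m(z)|+|v(y)-v(z)|$. By Lemma A.2(iii) and (A.2), for any $z\in J^+$,

$$|\mathrm E_tF(\psi_{t+1})-G_{m(z)/r,\,v(z)/r}F(\psi_t)|\le Cr^{-1}\big(D(y_t,z)+r^{-1/3}\big)\|F''\|_\infty.\tag{A.4}$$

Let "dist" denote distance in $\mathbb T$. Define

$$Q_t(\rho)=\sup_z\mathrm P(\mathrm{dist}(\psi_t,z)\le\rho),\qquad\chi(u)=\min(1,u^{-2}).$$

Covering $\mathbb T$ by arcs of length $\rho\le1$ shows that

$$Q_t(\rho)\ge c\rho,\qquad\mathrm E\chi(\mathrm{dist}(\psi_t,z)/\rho)\le CQ_t(\rho).\tag{A.5}$$

The next lemma is a Lindeberg replacement along the orbit of the mean map.

**Lemma A.3.** *Fix $t$ and $1\le N\le r$. Put $\rho=\sqrt{N/r}$ and, for $0\le j<N$,*

$$D_j=D(y_{t+j},T^jy_t),\qquad w_j=\frac1r\sum_{l=j}^{N-1}m(T^ly_t),\qquad u_j=\frac1r\sum_{l=j}^{N-1}v(T^ly_t).$$

*(i) With $\ell_j=\mathrm{dist}(y_t+ja,\{0,a\})$, we have $\mathrm E_tD_j\le C\rho+C\chi(\ell_j/\rho)$. Hence $\mathrm ED_j\le CQ_t(\rho)$.*

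*(ii) For $F\in C^2(\mathbb T)$,*

$$|\mathrm E_tF(\psi_{t+N})-G_{w_0,u_0}F(\psi_t)|\le\frac Cr\|F''\|_\infty\sum_{j<N}(\mathrm E_tD_j+r^{-1/3}).$$

*The same holds with $\psi^*_{t+N}$ in place of $\psi_{t+N}$.*

*(iii) For $|f|\le1$,*

$$|\mathrm Ef(\psi^*_{t+N})-\mathrm EG_{w_0,u_0}f(\psi_t)|\le C\big(Q_t(\rho)+r^{-1/3}\big)\log r.$$

*(iv) For $h\ge1$,*

$$\|\mathcal L(X_h)-[\mathcal L(\psi_h^*+ha\bmod L)]_r\|\le Cr^{-2/5}+CQ_{h-1}(r^{-1/2}).$$

*Proof.* (i) We have $D_0=0$. For $j\ge1$ let $W=\psi_{t+j}-\psi_t$. The point $y_{t+j}-\Delta_{t+j}$ lies in $J$ and is congruent to $T^jy_t+W-\Delta_{t+j}$. If $|W|+|\Delta_{t+j}|<\ell_j$, the latter point also lies in $J$, so the two are equal. Then $y_{t+j}=T^jy_t+W$ is on the same side of 0 as $T^jy_t$, and $D_j\le C|W|$.

The complementary event has conditional probability at most $C\chi(\ell_j/\rho)$, by Lemma A.2(i) and Chebyshev's inequality. The unconditional bound follows from (A.5).

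(ii) Condition on the past up to time $t$, and put $F_j=G_{w_j,u_j}F$ and $F_N=F$. Apply (A.4) at time $t+j$ to $F_{j+1}$, with $z=T^jy_t$, and sum over $j$. For $\psi^*_{t+N}$, use (A.2) directly in the last step.

(iii) Telescope in the same way with $F_j=G_{w_j,u_j}f$. For $j\le N-2$ we have $\|F_{j+1}''\|_\infty\le Cr/(N-j-1)$. The last step is Gaussian and costs $CD_{N-1}$, by (A.3). The total error is at most $C\sum_j(\mathrm ED_j+r^{-1/3})/(N-j)$.

(iv) By Lemma A.2(ii), we may replace $X_h$ by $\lceil r\exp(Ty_{h-1}+\Gamma_h)\rceil$. The exponent is congruent to $\psi_h^*+ha$. It lies in $J$ unless $|\Gamma_h|\ge\mathrm{dist}(\psi_{h-1}+ha,a)$. Chebyshev's inequality and (A.5) bound the probability of this event. $\square$

We next use the Denjoy–Koksma inequality (Herman, 1979, Chapter VI). If $N$ is a denominator of the irrational number $\theta$ and $g$ has total variation $V(g)$ on $\mathbb T$, then for every $y$

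$$\Big|\sum_{j<N}g(y+ja)-N\bar g\Big|\le V(g).\tag{A.6}$$

Write $\bar G_h=G_{h\bar m/r,\,h\bar v/r}$ and $\Lambda_N=1/N+\sqrt{N/r}$. Note that $\Lambda_N\ge r^{-1/3}$.

**Lemma A.4.** *Let $\theta$ be irrational and let $N\le r$ be a denominator. For $F\in C^2(\mathbb T)$ and $h\ge0$,*

$$|\mathrm E_tF(\psi_{t+N})-\bar G_NF(\psi_t)|\le C\Lambda_N\frac Nr\|F''\|_\infty,\tag{A.7}$$

$$|\mathrm E_tF(\psi_{t+h})-\bar G_hF(\psi_t)|\le C\frac{\Lambda_Nh+N}r\|F''\|_\infty.\tag{A.8}$$

*Proof.* The function $\chi(\mathrm{dist}(\cdot,\{0,a\})/\rho)$ has average $O(\rho)$ and variation at most 4. So (A.6) and Lemma A.3(i) give $\sum_j\mathrm E_tD_j\le CN\Lambda_N$.

Now apply (A.6) to $m|_J$ and $v|_J$. Since $T^jy_t\in J$ for $j\ge1$,

$$|w_0-N\bar m/r|+|u_0-N\bar v/r|\le C/r.\tag{A.9}$$

Lemma A.3(ii) and (A.2) give (A.7). For (A.8), telescope over $\lfloor h/N\rfloor$ blocks and fewer than $N$ single steps. By (A.2) and (A.4), each single step costs at most $C\|F''\|_\infty/r$. $\square$

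The last lemma holds for every $\theta$. Its first part is an anti-concentration bound of the type proved for martingales by Gurel-Gurevich et al. (2014). Its second part follows the coefficient-freezing method of Fournier and Printems (2010) and Debussche and Romito (2014).

**Lemma A.5.** *Let $\gamma=\min(1/2,v_-/v_+)$ and $0<\delta\le1$. Allow any initial law on $S_r$.*

*(i) $Q_t(\rho)\le C_\delta\rho^\gamma$ for $t\ge\delta r/2$ and $r^{-1/2}\le\rho\le1$.*

*(ii) The laws of $\psi_h^*\bmod L$ with $r$ large and $h\ge\delta r$, together with their translates, form a relatively compact subset of $L^1(\mathbb T)$.*

*Proof.* (i) Fix $z$ and let

$$\Psi_u(y)=\sum_{k\in\mathbb Z}\exp\Big(-\frac{(y-z+kL)^2}{2u}\Big).$$

This function increases with $u$, and $G_{0,u'}\Psi_u=(1+u'/u)^{-1/2}\Psi_{u+u'}$. For $j\le n=\lfloor\delta r/2\rfloor$ put

$$U_j=\rho^2+jv_+/r,\qquad\Phi_j=\rho^\gamma U_j^{-\gamma/2}\Psi_{U_j}.$$

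For $v'\in[v_-,v_+]$, Bernoulli's inequality gives $(U_{j+1}/U_j)^\gamma\le1+v'/(rU_j)$. Hence $G_{0,v'/r}\Phi_j\le\Phi_{j+1}$. For bounded $u$ we have $\|\Psi_u^{(k)}\|_\infty\le Cu^{-k/2}$ for $k=0,1,2$. So Lemma A.2(iii) yields

$$\mathrm E\Phi_j(\psi_{t-j})\le\mathrm E\Phi_{j+1}(\psi_{t-j-1})+C\rho^\gamma r^{-1}U_j^{-(1+\gamma)/2}+Cr^{-4/3}U_j^{-1}.$$

Since $U_j\ge c(j+1)/r$, the errors sum to at most $C\rho^\gamma+Cr^{-1/3}\log r\le C\rho^\gamma$. Finally, $\Phi_n\le C_\delta\rho^\gamma$ everywhere, and $\Phi_0\ge e^{-1/2}$ within distance $\rho$ of $z$.

(ii) Let $\alpha=\gamma/(4+\gamma)$. Take $|f|\le1$, take $u$ small in terms of $\delta$, and put $F=(G_{0,2u}-G_{0,u})f$. We claim that $|\mathrm EF(\psi_h^*)|\le C_\delta u^\alpha$.

If $ru^{1-\alpha}<1$, condition on the past up to time $h-1$. Then (A.3) gives the bound $Cru\le Cu^\alpha$.

Otherwise apply Lemma A.3(i) and (ii) with $N=\lceil ru^{1-\alpha}\rceil$ and $t=h-N$. Here $\rho^2$ is of order $u^{1-\alpha}$. We have $\|F''\|_\infty\le C/u$, and $\|G_{w_0,u_0}F\|_\infty\le Cu/\rho^2$ by (A.3). By part (i) and $r^{-1/3}\le\rho^\gamma$,

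$$|\mathrm EF(\psi_h^*)|\le Cu/\rho^2+C_\delta\rho^{2+\gamma}/u\le C_\delta u^\alpha.$$

This proves the claim. The variable $\psi_h^*$ has a density, so summing the claim over $u/2,u/4,\dots$ gives

$$|\mathrm E(f-G_{0,u}f)(\psi_h^*)|\le C_\delta u^\alpha.$$

Thus each law in question is within $C_\delta u^\alpha$ of its convolution with $\mathcal W(0,u)$. For fixed $u$ these convolutions have uniformly bounded, equicontinuous densities. The family is therefore totally bounded. $\square$

### Proofs of the theorems

**Proof of Theorem 3.1.** Write

$$\langle g\rangle=\sum_{x\in S_r}\pi_r(x)g(\log(x/r)),\qquad A_k=\mathrm i\omega_km-\tfrac12\omega_k^2v.$$

Apply Lemma A.2(iii) to $F(y)=e^{\mathrm i\omega_ky}$, with a stationary start. The Gaussian step multiplies $F$ by $e^{A_k/r}=1+A_k/r+O(k^4/r^2)$. Hence, for $1\le|k|\le r^{1/3}$,

$$r(e^{-2\pi\mathrm ik\theta}-1)\langle e^{\mathrm i\omega_ky}\rangle=\langle A_ke^{\mathrm i\omega_ky}\rangle+O(k^2r^{-1/3}).\tag{A.10}$$

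Use Lemmas A.3(iv) and A.5 with $h=r$. They show that every sequence of thresholds tending to infinity has a subsequence along which $\|\pi_r-[\nu]_r\|\to0$, for some law $\nu$ on $J$ with a density $f_\nu$. Along it, $\langle g\rangle\to\int_Jgf_\nu$ for every $g$ that is bounded on $J^+$ and continuous off 0. It remains to identify $\nu$.

Dividing (A.10) by $r$ shows that the $k$th Fourier coefficient of $f_\nu$ vanishes whenever $k\theta\notin\mathbb Z$. For irrational $\theta$, the law $\nu$ is therefore uniform.

For $\theta=p/q$, the density $f_\nu$ has period $\ell=L/q$. For nonzero multiples $k$ of $q$, the left side of (A.10) vanishes, so

$$\int_JA_ke^{\mathrm i\omega_ky}f_\nu(y)\,dy=0.$$

Since $a=p\ell$ and $b=(q-p)\ell$, the interval $J$ is a union of $q$ translates of $(0,\ell]$, each lying in one regime. Summing $m$ and $v$ over these translates gives $K_me^{-y}$ and $K_ve^{-y}$, with $K_m$ real and $K_v>0$. Thus

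$$\big(\mathrm i\omega_kK_m-\tfrac12\omega_k^2K_v\big)\int_0^\ell e^{\mathrm i\omega_ky}e^{-y}f_\nu(y)\,dy=0.$$

The first factor is nonzero, and $\omega_k$ runs over all nonzero multiples of $2\pi/\ell$. So $e^{-y}f_\nu(y)$ is constant on $(0,\ell]$. Each translate thus has mass $1/q$, and on it $e^Y$ is uniformly distributed. $\square$

**Proof of Theorem 3.2.** (i) Use a stationary start. Let $\rho=\sqrt{N/r}$, $t\ge r^2/2$ and $|f|\le1$. For $1\le k\le\lfloor t/N\rfloor$, apply (A.7) to $F=\bar G_{kN}f$ on the block from $t-kN$ to $t-(k-1)N$. By (A.2), the $k$th error is at most $C\Lambda_Nk^{-1}e^{-ckN/r}$. The function left at the end of the telescoping sum is $\bar f+O(e^{-cr})$. Hence

$$|\mathrm E\bar G_Nf(\psi_t)-\bar f|\le C\Lambda_N\log r.\tag{A.11}$$

If $f$ is the indicator of an arc of radius $\rho$, then $\bar f\le C\rho$ and $\bar G_Nf\ge c$ on that arc. So (A.11) gives $Q_t(\rho)\le C\Lambda_N\log r$.

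Now take $h=r^2$ and $t=h-N$ in Lemma A.3(iii). By (A.3) and (A.9), $\|G_{w_0,u_0}f-\bar G_Nf\|_\infty\le C/N$. Together with (A.11), this gives

$$|\mathrm Ef(\psi_h^*)-\bar f|\le C\Lambda_N\log^2r\qquad\text{for all }|f|\le1.$$

Since $Q_{h-1}(r^{-1/2})\le Q_{h-1}(\rho)$, Lemma A.3(iv) completes the proof.

(ii) Let $1\le q\le r^{1/3}$ and $\zeta=|q\theta-p|$. For $y\in J$, the number $\log(\lceil re^y\rceil/r)$ is within $C/r$ of $y$ and is in the same regime. Hence

$$|\langle e^{\mathrm i\omega_qy}\rangle|\le d_r+\frac{Cq}r,\qquad\Big|\langle A_qe^{\mathrm i\omega_qy}\rangle-\frac1L\int_JA_qe^{\mathrm i\omega_qy}dy\Big|\le Cq^2d_r+\frac{Cq^3}r.$$

Inserting these bounds in (A.10) gives

$$\Big|\frac1L\int_JA_qe^{\mathrm i\omega_qy}dy\Big|\le C(q^2+r\zeta)d_r+Cq\zeta+Cq^2r^{-1/3}.\tag{A.12}$$

Each $g\in\{m,v\}$ is a multiple of $e^{-y}$ on each side of 0. Also $e^{\mathrm i\omega_qa}=e^{-\mathrm i\omega_qb}=1+O(\zeta)$. Direct integration gives

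$$\frac1L\int_Jg(y)e^{\mathrm i\omega_qy}dy=\frac{\bar g+O(\zeta)}{1-\mathrm i\omega_q}.$$

Since $|\mathrm i\omega_q\bar m-\omega_q^2\bar v/2|\ge\omega_q^2\bar v/2$, the left side of (A.12) is at least $cq-Cq\zeta$. When $\zeta$ and $qr^{-1/3}$ are below a small constant, we obtain $d_r\ge cq/(q^2+r\zeta)$. This is the claim.

(iii) Suppose $\mu<\mu'<\infty$. The convergents satisfy $|\theta-p_j/q_j|<1/(q_jq_{j+1})$, so

$$q_{j+1}\le q_j^{\mu'-1}\quad\text{for large }j.\tag{A.13}$$

The first denominator $N$ exceeding $r^{1/(1+\mu')}$ is then at most $r^{(\mu'-1)/(\mu'+1)}$. Thus $\Lambda_N\le2r^{-1/(1+\mu')}$, and (i) gives the upper bound on the limit superior. For $\mu=\infty$ that bound is trivial.

Conversely, let $\mu'=2$ or $2<\mu'<\mu$. Infinitely many fractions satisfy $|\theta-p/q|<q^{-\mu'}$. For each of them take $r=\lceil Kq^{1+\mu'}\rceil$, with $K$ a large constant. For large $q$, part (ii) gives $d_r\ge c/q\ge cr^{-1/(1+\mu')}$. This proves the formula for the limit superior.

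Finally let $\mu=2$. By (A.13), the largest denominator $q\le cr^{1/3}$ is $r^{1/3-o(1)}$. So (ii) gives $d_r\ge c/(q+r/q^2)=r^{-1/3-o(1)}$ along all $r$. $\square$

**Proof of Theorem 4.1.** It suffices to consider sequences along which $h/r\to\tau\in[0,\infty]$. Suppose first that $\tau<\infty$. In (A.8), let $r\to\infty$ and then let $N\to\infty$ through denominators. This shows that

$$\psi_h-\psi_0\bmod L\ \text{ converges weakly to }\ \mathcal W(\tau\bar m,\tau\bar v),\tag{A.14}$$

uniformly in the starting point. The same holds for $\psi_h^*$.

If $\tau>0$, Lemma A.5(ii) turns the latter into convergence in total variation. Lemmas A.3(iv) and A.5(i) then give (i) along such sequences. Part (ii) follows from this, Theorem 3.1(i) and the Fourier series of the wrapped normal density. Here we use that $[\cdot]_r$ asymptotically preserves the distance between equicontinuous densities.

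Now let $\tau=\infty$. For the original chain, $\|P^h(x,\cdot)-\pi_r\|$ is nonincreasing in $h$. The limit in (ii) tends to 0 at infinity, so this distance tends to 0. The wrapped normal law in (i) tends to the uniform law, and (i) follows from Theorem 3.1(i).

For (iii), Proposition 2.1 gives the uniform integrability that is needed. If $\tau=\infty$, then $X_0$ and $X_h$ are asymptotically independent by (i), and both sides tend to 0.

If $\tau<\infty$, pass to a subsequence along which $ha_r\to w$ in $\mathbb T$. By Theorem 3.1(i), both $y_0$ and $y_h$ lie in $J$ with probability tending to one. By (A.14), $(y_0,y_h)$ converges in law to $(Y,Y')$, where $Y$ is uniform and $Y'$ has conditional law $\mathcal W(Y+w,\tau\bar v)$. The $k$th Fourier coefficient of $e^y$ on $J$ has squared modulus

$$\frac{(\phi_2-\phi_1)^2}{L^2(1+\omega_k^2)}.$$

Parseval's identity gives the stated correlation. $\square$

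**Proof of Theorem 4.2.** A regular step increases the count exactly when it starts at or below $r$. So for the truncated chain $\hat r\le r$. For $1\le k\le r$, the event $\{r-\hat r\ge k\}$ is the event that $X_0,\dots,X_{n-1}$ avoid $I=\{r-k+1,\dots,r\}$.

(i) After decreasing $\epsilon$, assume $\epsilon<1/100$ and $n\ge r^{1/3+3\epsilon}$. Constants may now depend on $\epsilon$. It suffices to treat sequences $1\le k\le r^{2/3-2\epsilon}$, because both terms in (i) decrease in $k$ and $nk/r\to\infty$ at the upper end. Put

$$M=\lfloor r^{1/3-\epsilon}\rfloor,\qquad n_0=\lfloor r^{1/3+\epsilon}\rfloor,\qquad p_0=\frac{n_0k}{rL}\to0.$$

Since $\mu=2$,

$$\min_{1\le j\le R}\mathrm{dist}(ja,0)\ge R^{-1-o(1)}\qquad(R\to\infty).\tag{A.15}$$

Let $g_u$ be the density of $\mathcal W(0,u)$. Fix $x'\in I$ and put $y'=\log(x'/r)$, which is $o(r^{-1/3})$. All estimates below are uniform in $x'$ and in the starting point in $S_r$.

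**Step 1: a local estimate.** For $0\le j\le M$, let $z_j\in J$ be congruent to $(j-M)a$. Redefine

$$w_j=\frac1r\sum_{l=j}^{M-1}m(z_l),\qquad u_j=\frac1r\sum_{l=j}^{M-1}v(z_l),$$

and put $F_j(y)=g_{u_j}(y+Ma+w_j-y')$ for $j<M$. We claim that

$$r\,\mathrm P_0(X_M=x')=F_0(y_0)+O(r^{1/6}).\tag{A.16}$$

By Lemma A.2(i), $\max_{j\le M}|\psi_j-\psi_0|\le r^{-1/3}$ outside a negligible event. If $\mathrm{dist}(y_0,z_0)>2r^{-1/3}$, both the left side and $F_0(y_0)$ are therefore negligible.

Suppose instead that $\mathrm{dist}(y_0,z_0)\le2r^{-1/3}$. By (A.15), each $z_j$ with $j<M$ is at least $r^{-1/3+\epsilon/2}$ away from $-b$, $0$ and $a$. Argue as in Lemma A.3(i). Outside a negligible event, $Ty_{j-1}$ and $y_j$ are within $3r^{-1/3}$ of $z_j$ for $1\le j\le M$. So $\mathrm ED(y_j,z_j)\le Cr^{-1/3}$ for $1\le j<M$, while $D(y_0,z_0)\le C$.

We have $\|F_j''\|_\infty\le C(r/(M-j))^{3/2}$. Summing (A.4), with $z=z_j$ at time $j$, gives

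$$|\mathrm E_0F_{M-1}(\psi_{M-1})-F_0(y_0)|\le Cr^{1/2}M^{-3/2}+Cr^{1/6}\sum_{l\ge1}l^{-3/2}\le Cr^{1/6}.$$

For the last step use the pointwise bound in Lemma A.2(ii). The density $\varphi_{M-1}$ is $O(r^{1/2})$, and $r/x'=1+O(r^{-1/3})$. Replacing $y_{M-1}$ by $z_{M-1}$ in the parameters of that density changes it by $O(r^{1/2}D(y_{M-1},z_{M-1}))$. Wrapping the density has a negligible effect. This proves (A.16).

**Step 2: the expected number of visits.** Put

$$\hat g_t=g_{u_0+t\bar v/r}(y_0+ta_r+Ma+w_0-y').$$

Call $t<n_0$ *near* if $\mathrm{dist}(y_0+ta,z_0)\le r^{-1/3+\epsilon}$. By (A.15), there are at most $Cr^{3\epsilon}$ near times.

At all other times $t<n_0$, both $\mathrm P_0(X_{t+M}=x')$ and $\hat g_t$ are negligible. Indeed, the noise over $M+n_0$ steps has size $O(r^{-1/3+\epsilon/2})$ in every $L^p$.

At near times use (A.16), and then apply (A.8) to $F_0(\cdot+ta)$. By (A.13), we may choose a denominator $N=r^{1/6+o(1)}$. Since $\|F_0''\|_\infty\le Cr^{1+3\epsilon/2}$,

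$$r\,\mathrm P_0(X_{t+M}=x')=\hat g_t+O(r^{1/6+3\epsilon}).$$

The errors therefore total $O(r^{1/6+6\epsilon})=o(n_0)$.

Now expand $\hat g_t$ in its Fourier series and sum over $t<n_0$. The zero frequency contributes $n_0/L$. Frequencies $|l|>l_0=r^{1/3+3\epsilon/5}$ are negligible, since $l_0^2u_0\ge cr^{\epsilon/5}$. Each other frequency gives a geometric sum with ratio

$$\exp\big(\mathrm i\omega_la_r-\omega_l^2\bar v/(2r)\big).$$

By (A.15), $|l|/r=o(\mathrm{dist}(la,0))$ in this range, so that sum is at most $C/\mathrm{dist}(la,0)$. The points $la$ with $|l|\le l_0$ are $l_0^{-1-o(1)}$-separated. These frequencies therefore contribute at most $l_0^{1+o(1)}=o(n_0)$.

Let $\mathcal N$ be the number of visits to $I$ during $[M,M+n_0)$. Summing over $x'\in I$, we have shown that

$$\mathrm E_0\mathcal N=(1+o(1))p_0.\tag{A.17}$$

**Step 3: the probability of no visit.** By (A.15) and Lemma A.2(i), a return from $I$ to $I$ in fewer than $M$ steps has negligible probability. With (A.17) and the Markov property, this gives $\mathrm E_0\mathcal N(\mathcal N-1)=o(p_0)$. Hence

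$$\mathrm P_0(\mathcal N\ge1)=(1+o(1))p_0.$$

Split $[0,n)$ into $K=\lfloor n/(M+n_0)\rfloor$ periods and a remainder. Each period is a gap of length $M$ followed by a window of length $n_0$. By the Markov property, the probability of avoiding $I$ in all windows is

$$\big(1-(1+o(1))p_0\big)^K=\exp\Big(-(1+o(1))\frac{nk}{rL}\Big).$$

This settles subsequences with $nk/r\to\infty$. If $nk/r$ stays bounded, note that (A.17) and stationarity give $\pi_r(I)\le Ck/r$. Only $o(n)$ times lie outside the windows, so the probability of a visit at one of them tends to 0. This proves (i).

(ii) Apply (A.6) to the indicator of the arc $[-7L/(2n),-L/(2n)]$. It shows that at least one of the points $y_0+ta$, $t<n$, lies in this arc modulo $L$. By Lemma A.2(i),

$$\max_{t\le n}|\psi_t-\psi_0|=O_P\big(\sqrt{n/r}\big)=o_P(1/n).$$

A point of $J^+$ that is close to 0 modulo $L$ is close to 0 itself. So with probability tending to one, some $y_t$ with $t<n$ lies in $[-4L/n,0]$. Then $r-\hat r\le r(1-e^{-4L/n})\le4Lr/n$. $\square$
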